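# Classical Optimal Designs on Non-Radial Domains: Two Phases Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which domains the maximization of energy for stationary diffusion with a constant source has a classical solution, that is, one which uses only the given, possibly anisotropic, materials. The answer depends on the number of materials. With three or more, a classical solution exists only on balls and annuli. This holds in every dimension, with no assumption on the topology of the domain and with only Wiener regularity of its boundary.

With two materials this rigidity fails. For any two materials and any volume fraction, there are non-radial domains with a unique and classical optimal design. Moreover, if the amount of the weaker conductor is small, every convex or $C^{1,1}$ domain acquires such a design after the removal of one arbitrarily small convex hole.

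## 1. Introduction

A best arrangement of several conducting materials in a given body usually does not exist, because maximizing sequences develop ever finer mixtures. Homogenization restores existence by admitting composites [18, 25]. The exceptional cases in which the optimum consists of pure materials are called classical. Grbac, Ivec and Vrdoljak [12] recently showed that energy maximization on a ball with radial sources has classical solutions for any number of anisotropic materials, extending the two-phase result of [26]. Here we study the converse question for a constant source: which domains have classical solutions, and does the number of materials matter?

For two isotropic materials, a smooth optimal interface leads to an overdetermined problem of Serrin's type [18, 23]. Casado-Díaz [2] needed no smoothness of the interface. He proved that the ball is the only simply connected $C^{1,1}$ domain with connected boundary that has a classical solution. See [4] for the $p$-Laplacian, [3] for the multi-phase theory, and [11] for computations on the square. Some topological hypothesis is needed in this theorem, since annuli also have classical solutions [15]. We are not aware of a classification that allows holes, or of a non-radial example with a constant source.

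We show that two and three materials behave differently once holes are allowed. With at least three materials, balls and annuli are the only domains with a classical solution (Theorem 4.1). With two materials, non-radial examples exist for every contrast and every volume fraction (Theorem 6.1). They can also be obtained by drilling one small hole in an essentially arbitrary domain (Theorem 6.2). The two-phase theorem for connected boundaries, which we extend to non-smooth domains along the way, is therefore destroyed by an arbitrarily small perforation. In the multi-phase overdetermined problem of Cavallina [5], where the extra conditions are imposed on the outer boundary, a third layer has the opposite effect of breaking symmetry.

The rigidity proof uses Reichel's theorem on ring-shaped domains [21], in a way reminiscent of its use for Euler flows without stagnation points [13, 22]. The first construction starts from the Serrin rings of Kamburov and Sciaraffia [14]. The main difficulty there is to continue their solutions far beyond the boundary. The second construction uses a variational reduction in the manner of [8, 20]. Small free boundaries of a related kind occur in the interior Bernoulli problem [9].

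Section 2 recalls the relaxed problem and its optimality conditions. Section 3 describes the interfaces of a classical solution, and Section 4 proves the classification. Section 5 contains the continuation lemma on which both constructions of Section 6 rely. Section 7 gives examples, one of them in closed form.

## 2. Formulation of the Problem and Optimality Conditions

A *domain* is a bounded connected open set $\Omega\subset\mathbb R^d$, $d\ge2$. It is *regular* if all its boundary points are regular for the Dirichlet problem for the Laplacian. Lipschitz domains are regular. An *annulus* is the region between two concentric spheres.

We are given $N\ge 2$ materials with symmetric positive definite conductivities $\mathbf M_k$, in amounts $q_k>0$ with $\sum q_k=|\Omega|$. The smallest eigenvalue of $\mathbf M_k$ is denoted by $a_k$, and we assume
$$a_1<a_2<\dots<a_N .$$
Materials with equal $a_k$ can be merged [12, Remark 4.3], so $N$ counts the distinct values.

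A *classical design* is a field $\mathbf A=\sum_k\chi_k\mathbf R^\top\mathbf M_k\mathbf R$. Here the $\chi_k$ are the characteristic functions of a measurable partition with volumes $q_k$, and $\mathbf R$ is a measurable field of rotations. Its energy is $J(\mathbf A)=\int_\Omega u$, where $u\in H^1_0(\Omega)$ solves $-\operatorname{div}(\mathbf A\nabla u)=1$. A *classical optimal design* is a maximizer of $J$.

Let $\mathcal T$ be the set of measurable $\theta:\Omega\to[0,1]^N$ with $\sum\theta_k=1$ and $\int\theta_k=q_k$, and put $1/\lambda_-(\theta)=\sum\theta_k/a_k$. Consider the problem
$$I(\theta)=\int_\Omega u\to\max,\qquad \theta\in\mathcal T,\quad -\operatorname{div}(\lambda_-(\theta)\nabla u)=1,\quad u\in H^1_0(\Omega).\tag{T}$$
We call $\sigma=\lambda_-(\theta)\nabla u$ the flux of $\theta$. We use the following facts from [25] and [12, Sections 2–3].

- The maximum in (T) is attained and equals $\sup J$.
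- The flux of $\theta$ is the unique minimizer of $H(\theta,\tau)=\int_\Omega|\tau|^2/\lambda_-(\theta)$ among $\tau\in L^2$ with $-\operatorname{div}\tau=1$. The minimum is $I(\theta)$.
- All solutions of (T) have the same flux $\sigma^*$, and they maximize $H(\cdot,\sigma^*)$ on $\mathcal T$.

**Lemma 2.1.**

1. *A classical optimal design exists if and only if (T) has a bang-bang solution, that is, one with all $\theta_k\in\{0,1\}$.*
2. *A function $\theta\in\mathcal T$ with flux $\sigma$ solves (T) if and only if there are numbers $\infty=c_0>c_1\ge\dots\ge c_N=0$ such that*
$$c_k\le|\sigma|\le c_{k-1}\quad\text{a.e. on }\{\theta_k>0\},\qquad k=1,\dots,N.\tag{1}$$
3. *If all level sets of $|\sigma^*|$ are null, then (T) has exactly one solution, and it is bang-bang.*

*Proof.* 1. Since $\mathbf A\ge\lambda_-(\chi)\mathbf I$, we have $J(\mathbf A)\le I(\chi)$. Equality holds if $\mathbf R$ aligns an eigenvector for $a_k$ with the flux of $\chi$.

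2. Necessity is [12, Theorem 4.1]. For sufficiency, choose numbers $l_k$ with $l_k-l_{k+1}=(a_k^{-1}-a_{k+1}^{-1})c_k^2$. By (1), $\theta_k(x)>0$ only for indices that maximize $|\sigma(x)|^2/a_k-l_k$. Hence $I(\theta')\le H(\theta',\sigma)\le H(\theta,\sigma)=I(\theta)$ for all $\theta'\in\mathcal T$.

3. By (1), $\theta_1+\dots+\theta_k$ is the characteristic function of a superlevel set of $|\sigma^*|$ of measure $q_1+\dots+q_k$. This determines it almost everywhere. ∎

If $\operatorname{curl}\sigma=0$ and $-\operatorname{div}\sigma=1$, then $\sigma$ is harmonic and
$$\Delta|\sigma|^2=2|\nabla\sigma|^2\ge 2/d .\tag{2}$$
So $|\sigma|^2$ is analytic and subharmonic, and its level sets are null. This gives the following test.

**Remark 2.2.** Let $-\Delta w=1$ in $\Omega$, and let $\Omega$ be divided between two materials. Suppose that $|\nabla w|\ge c$ in material 1 and $|\nabla w|\le c$ in material 2. Suppose also that some $u\in H_0^1(\Omega)$ satisfies $a_k\nabla u=\nabla w$ in material $k$. Then this arrangement is the unique solution of (T) for its own amounts $q_1,q_2$.

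## 3. Structure of Classical Solutions

Throughout this section $\chi$ is a bang-bang solution of (T), with state $u$ and flux $\sigma$. We put $b=1/\lambda_-(\chi)$, so that $\nabla u=b\sigma$.

For two phases, the next lemma goes back to Casado-Díaz [2]; see also [3, 4]. We give a short local proof. It combines the difference quotient argument of [1] with renormalization [7].

**Lemma 3.1.** *The flux is curl-free, and $c_1>\dots>c_{N-1}>0$.*

*Proof.* Let $(b,\sigma)$ and $(b',\sigma')$ be the values at two points. By (1), $b>b'$ implies $|\sigma|\ge|\sigma'|$. Therefore
$$(b\sigma-b'\sigma')\cdot(\sigma-\sigma')=\frac{b+b'}2|\sigma-\sigma'|^2+\frac{b-b'}2\left(|\sigma|^2-|\sigma'|^2\right)\ge\frac{|\sigma-\sigma'|^2}{a_N}.$$
Let $\delta$ denote a difference quotient, and let $\eta\in C_c^\infty(\Omega)$. Testing $\operatorname{div}\delta\sigma=0$ with $\eta^2\delta u$ gives $\|\eta\,\delta\sigma\|_2\le2a_N\|\delta u\,\nabla\eta\|_2$. Thus $\sigma\in H^1_{\rm loc}$.

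Put $V=\sigma_je_i-\sigma_ie_j$. Since $b\sigma$ is a gradient, $\operatorname{div}(bV)=0$. As $V\in W^{1,1}_{\rm loc}$ and $b\in L^\infty$, the commutator lemma [7, Lemma II.1] shows that the mollifications $b_\varepsilon$ satisfy $\operatorname{div}(b_\varepsilon V)\to0$ in $L^1_{\rm loc}$. For $\beta(s)=\prod_k(s-1/a_k)$ we have
$$\operatorname{div}(\beta(b_\varepsilon)V)=\beta'(b_\varepsilon)\operatorname{div}(b_\varepsilon V)+\big(\beta(b_\varepsilon)-b_\varepsilon\beta'(b_\varepsilon)\big)\operatorname{div}V .$$
Since $\beta(b)=0$, passing to the limit gives $b\beta'(b)\operatorname{div}V=0$. The roots of $\beta$ are simple and nonzero, so $\operatorname{div}V=\partial_i\sigma_j-\partial_j\sigma_i=0$.

By (2), the level sets of $|\sigma|$ are null. Hence (1) and $q_k>0$ force $c_k<c_{k-1}$. ∎

Let $\Sigma$ be the set of points of $\Omega$ that have no neighbourhood on which $b$ is a.e. constant. It is closed in $\Omega$. We call the components of $\Sigma$ *interfaces* and the components of $\Omega\setminus\Sigma$ *cells*. Each cell is filled with one material.

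**Lemma 3.2.** *The set $\Sigma$ is an embedded analytic hypersurface, which coincides near each of its points with a level set of $u$. Each interface has a type $k\in\{1,\dots,N-1\}$: it has material $k$ on one side and material $k+1$ on the other, and $|\sigma|=c_k$ on it. If $\Omega$ is regular, every interface is compact.*

*Proof.* Let $x_0\in\Sigma$. By (1) and the continuity of $\sigma$, we have $|\sigma(x_0)|=c_k>0$ for some $k<N$, and only materials $k$ and $k+1$ occur near $x_0$. Write locally $\sigma=\nabla w$ with $w(x_0)=0$, and complete $w$ to analytic coordinates $(w,y)$ on a box. From $\nabla u=b\nabla w$ we obtain $u=g(w)$ and $b=g'(w)$ a.e.

For almost every $y$, the analytic function $w\mapsto|\sigma|^2-c_k^2$ is not identically zero, and its sign determines $g'(w)$ for almost every $w$. Fix one such $y$. The zeros are isolated, so after shrinking the box, $g'$ is constant on each side of $0$. The two constants differ because $x_0\in\Sigma$. Hence locally $\Sigma=\{w=0\}=\{u=u(x_0)\}$, and the statement about types follows.

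Now let $\Omega$ be regular. The operator $\operatorname{div}(\lambda_-(\chi)\nabla\,\cdot)$ has the same regular points as the Laplacian [17]. Subtracting from $u$ a continuous solution of the same equation on a larger ball, we see that $u\in C(\overline\Omega)$ and $u=0$ on $\partial\Omega$. Also $u>0$ in $\Omega$ by the strong maximum principle. An interface is closed in $\Omega$ and $u$ is a positive constant on it, so it is compact. ∎

## 4. Problems with Three or More Phases

We use two symmetry theorems. In both, the sets are domains of class $C^2$ and $v\in C^2(\overline U)$.

- **Serrin [23].** If $-\Delta v=1$ in $U$, and $v$ and $|\nabla v|$ are constant on $\partial U$, then $U$ is a ball and $v$ is radial.
- **Reichel [21]** (see also [24]). Let $U=U_0\setminus\overline U_1$ with $\overline U_1\subset U_0$, and let $f$ be Lipschitz. Suppose that $\Delta v+f(v)=0$ and $0<v<A$ in $U$, that $v=0$ on $\partial U_0$ and $v=A$ on $\partial U_1$, and that $|\nabla v|$ is constant on each of these two boundaries. Then $U$ is an annulus and $v$ is radial.

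**Theorem 4.1.** *Let $\Omega$ be a regular domain, and let the materials and their amounts be arbitrary.*

1. *If $N\ge3$, a classical optimal design exists if and only if $\Omega$ is a ball or an annulus.*
2. *If $N=2$ and $\mathbb R^d\setminus\Omega$ is connected, a classical optimal design exists if and only if $\Omega$ is a ball.*

**Remark 4.2.** Each cell bounded by interfaces carries an overdetermined problem. In a cell of the best conductor the flux may vanish, so the state need not be monotone across it, and symmetry can fail. An intermediate material supplies a cell which is enclosed by interfaces and in which the flux does not vanish. One such cell determines the whole domain.

*Proof.* On a ball or an annulus centred at the origin, uniqueness makes $\sigma^*$ radial. Hence, for some constant $C$,
$$\sigma^*(x)=\left(C|x|^{-d}-1/d\right)x .\tag{3}$$
This field is curl-free, so (2) and Lemma 2.1 give a classical optimal design. Conversely, let $\chi$ be a bang-bang solution, and suppose first that $N\ge3$.

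*Step 1: some cell $U$ of material 2 borders interfaces of both types 1 and 2.* Suppose not. Take the union of the cells of material 1, the interfaces of type 1, and the cells of material 2 that border such an interface. By the local description in Lemma 3.2, this set is open and closed in $\Omega$. It is nonempty and contains none of material 3, which contradicts the connectedness of $\Omega$.

*Step 2: $U$ is a ring.* Let $\Gamma$ be an interface bordering $U$, with $u=t$ on $\Gamma$. Since $\Gamma$ is connected, $U$ lies along one whole side of it. On $\overline U\cap\Omega$ we have $|\sigma|\ge c_2>0$. Let $\Phi_s$ be the flow of $\pm a_2\sigma/|\sigma|^2$ on $\{\sigma\neq0\}$, with the sign chosen so that the field enters $U$ along $\Gamma$. As long as a trajectory from $y\in\Gamma$ remains in $U$, it satisfies $u(\Phi_s(y))=t\pm s$.

Let $s^*$ be the supremum of those $s$ for which the flow is defined on $(0,s]\times\Gamma$ with values in $U$. Then $0<s^*<\infty$, since $\Gamma$ is compact and $u$ is bounded. The flow maps $(0,s^*)\times\Gamma$ diffeomorphically onto an open set $W\subseteq U$.

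If $t\pm s^*=0$, the closure of $W$ in $\Omega$ is $W\cup\Gamma$, because $u>0$ in $\Omega$. Then $W=U$, and $U$ borders only one interface, contrary to Step 1.

Thus $t\pm s^*>0$. Then $W$ is relatively compact in $\{\sigma\ne0\}\subseteq\Omega$, and the flow continues past $s^*$. By maximality of $s^*$, the compact connected hypersurface $\Gamma'=\Phi_{s^*}(\Gamma)$ meets $\Sigma$. The function $u$ is constant on $\Gamma'$, and $\Sigma$ is locally a level set of $u$. So $\Gamma'\cap\Sigma$ is open and closed in $\Gamma'$, and $\Gamma'\subseteq\Sigma$. It follows that $W$ is closed in $U$. Hence $U=W$ and $\partial U=\Gamma\cup\Gamma'$. By the Jordan–Brouwer theorem, $U=U_0\setminus\overline U_1$, where $U_0$ and $U_1$ are the domains enclosed by these two hypersurfaces.

*Step 3: symmetry.* The function $v=a_2\big|u-u|_{\partial U_0}\big|$ satisfies the hypotheses of Reichel's theorem in $U$, with $A=a_2s^*$ and with $f\equiv1$ or $f\equiv-1$. After a translation, (3) therefore holds in $U$. By analyticity it holds on the connected set $\Omega\setminus\{0\}$.

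Extend $u$ by zero to a continuous function in $H^1(\mathbb R^d)$. Its gradient is parallel to $x$ almost everywhere, so $u$ is radial. Hence $\Omega=\{u>0\}$ is a ball, an annulus or a punctured ball. The last is not regular. This proves the first assertion.

Finally, let $N=2$ and let $\mathbb R^d\setminus\Omega$ be connected. The closed region enclosed by an interface then lies in $\Omega$. Being compact, it contains only finitely many interfaces. An innermost one encloses a single cell, to which Serrin's theorem applies. We conclude as in Step 3, the annulus now being excluded by hypothesis. ∎

## 5. Continuation Across Nearly Spherical Interfaces

To construct two-phase designs, we shall solve a free boundary problem in material 2 and continue its solution into material 1. We need to control how far the continuation reaches. For this we use norms of analytic vectors [19] for the rotation group, together with Ovsyannikov's proof of the Cauchy–Kovalevskaya theorem in a scale of Banach spaces (see [6]).

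Let $\mathbb S$ be the unit sphere. Let $Z_1,\dots,Z_n$ be the fields $x_i\partial_j-x_j\partial_i$, $i<j$, so that $\Delta_{\mathbb S}=\sum Z_l^2$. Equip $X=C^{2,\alpha}(\mathbb S)$ with a rotation-invariant submultiplicative norm. For $R>0$, let $X_R$ consist of the smooth functions with
$$\|h\|_R=\sum_{k\ge0}\frac{R^k}{k!}\max_{l_1,\dots,l_k}\|Z_{l_1}\cdots Z_{l_k}h\|_X<\infty .$$
The same formula is used for tuples of functions. By the Leibniz rule, $X_R$ is a Banach algebra. It contains every finite-dimensional rotation-invariant subspace of $X$. The convexity of $R\mapsto\|h\|_R$ gives
$$\|Z_lh\|_{R'}\le\frac{\|h\|_R}{R-R'},\qquad R'<R.\tag{4}$$

If a bounded multilinear map $B$ on $X$ commutes with rotations, then the $Z_l$ act on it by the Leibniz rule. Consequently
$$\|B(h_1,\dots,h_j)\|_R\le\|B\|\,\|h_1\|_R\cdots\|h_j\|_R .\tag{5}$$
Apply this to the terms of a Taylor series. It shows that *a map which is analytic near $0$ in $X$ and commutes with rotations is also analytic near $0$ in every $X_R$, with bounds independent of $R$.*

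**Lemma 5.1.** *For every $L>0$ there are $R,\delta>0$ with the following property. Let $\|h\|_R<\delta$, $r_0>0$ and $t,c\in\mathbb R$. Then the Cauchy problem*
$$-\Delta w=1,\qquad w=t,\quad\partial_nw=c\quad\text{on }\{r_0e^{h(\omega)}\omega:\omega\in\mathbb S\}$$
*has a solution on $\{r_0e^{\tau+h(\omega)}\omega:|\tau|\le L\}$. As a function of $(\tau,\omega)$, it depends continuously in $C^2([-L,L]\times\mathbb S)$ on $h\in X_R$ and on $r_0,t,c$.*

*Proof.* Put $h_l=Z_lh$. In the coordinates $(\tau,\omega)$ the equation reads
$$w_{\tau\tau}+(d-2)w_\tau+\sum_l(Z_l-h_l\partial_\tau)^2w=-r_0^2e^{2\tau+2h}.$$
The data at $\tau=0$ are $w=t$ and $w_\tau=cr_0e^h(1+\sum h_l^2)^{-1/2}$. For $Y=(w_\tau,Z_1w,\dots,Z_nw)$ we obtain a system $Y'=PY+e^{2\tau}Y^0$, where $P$ is of first order in the $Z_l$, and neither $P$ nor $Y^0$ depends on $\tau$.

Let $R>3$, and let $\delta=\delta(d)$ be small. By (4), the coefficients of $P$ are bounded in $X_{R-2}$ by a constant depending only on $d$. Thus, with $C=C(d)$,
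$$\|PY\|_{R''}\le C\Big(1+\frac1{R'-R''}\Big)\|Y\|_{R'},\qquad 1\le R''<R'\le R-2 .$$
Dividing $[1,R-2]$ into $j$ equal parts, we find
$$\frac1{j!}\|P^jY\|_1\le\frac{C^j}{j!}\Big(1+\frac j{R-3}\Big)^j\|Y\|_{R-2}\le e^{R}\Big(\frac{Ce}{R-3}\Big)^j\|Y\|_{R-2}.$$
Choose $R>3+2CeL$. The series for $e^{\tau P}$ then converges as an operator from $X_{R-2}$ to $X_1$, uniformly in $h$ and in $|\tau|\le2L$. Duhamel's formula gives a solution $Y=(Y_0,\dots,Y_n)$ that is analytic in $\tau$ and continuous in the data.

Set $w=t+\int_0^\tau Y_0$. For $l\ge1$ we have $Y_l'=Z_lY_0$ and $Y_l(0)=0$. Hence $Y_l=Z_lw$, and $w$ is the required solution. ∎

If a solution with these Cauchy data is already given on one side of the hypersurface, we glue it to the solution of Lemma 5.1 on the other side. The result is a $C^1$ weak solution of $-\Delta w=1$, and is therefore analytic.

## 6. Two-Phase Problems

In this section $N=2$, the two materials are arbitrary, and $\gamma=a_1/a_2\in(0,1)$.

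We first recall the construction of [14]. For $0<\ell<1$, let $W_\ell$ be the radial solution of $-\Delta W=1$ in $\mathbb R^d\setminus\{0\}$ with $W_\ell(1)=0$ and $W_\ell'(\ell)=-W_\ell'(1)=:c(\ell)$. Explicitly,
$$W_\ell'(r)=\frac{1+\ell}{d(1+\ell^{1-d})}\,r^{1-d}-\frac rd .\tag{6}$$
The numbers $c(\ell)$ and $A(\ell):=W_\ell(\ell)$ are positive [14, Lemma 2.1].

For small $v=(v_1,v_2)\in X^2$, let $U(v,\ell)=\{r\omega:\ell+v_1(\omega)<r<1-v_2(\omega)\}$. Solve $-\Delta w=1$ in this ring, with $w=A(\ell)$ on the inner boundary and $w=0$ on the outer one. Let $F(v,\ell)\in C^{1,\alpha}(\mathbb S)^2$ be the inward normal derivative of $w$ minus $c(\ell)$. Kamburov and Sciaraffia [14, (2.6)–(2.7) and Theorem 2.2] prove the following. There are radii $\ell_*$ arbitrarily close to $1$, and for each of them zeros $(v_s,\ell_s)$ of $F$ tending to $(0,\ell_*)$ as $s\to0$, such that $U(v_s,\ell_s)$ is not an annulus for $s\neq 0$.

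**Theorem 6.1.** *For every $d\ge2$ and every $\eta\in(0,1)$ there is a domain $\Omega\subset\mathbb R^d$ with analytic boundary, neither a ball nor an annulus, on which problem (T) with $q_1=\eta|\Omega|$ has a unique solution, and this solution is bang-bang.*

*Proof.* We fill $U(v_s,\ell_s)$ with material 2 and attach two collars of material 1. Suppose that $w$ has been continued far enough. For $m>0$ and $A=A(\ell_s)$ define
$$u=\begin{cases}(w+\gamma m)/a_1&\text{beyond the outer boundary of the ring},\\ (w+m)/a_2&\text{in the ring},\\ \big(w-A+\gamma(A+m)\big)/a_1&\text{beyond its inner boundary}.\end{cases}\tag{7}$$
This function is continuous. Each collar ends where $u$ reaches zero.

*Step 1: the radial configuration.* By (6), $W_\ell''\le-1/d$, and $W_\ell\to-\infty$ at $0$ and at $\infty$. So both collars exist for every $m\geq0$, the outer one being empty for $m=0$. In each collar $|W_\ell'|$ increases away from the ring, with nonzero derivative. The volume fraction of the collars is continuous in $m$ and tends to $1$ as $m\to\infty$.

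Since $W_\ell'(\ell)+W_\ell'(1)=0$, the trapezoidal rule gives $A(\ell)=O((1-\ell)^3)$ as $\ell\to1$. Also $c(\ell)\ge(1-\ell)/(2d)$. For $m=0$ the inner collar therefore has width at most $A(\ell)/c(\ell)=O((1-\ell)^2)$, and its volume fraction is $O(1-\ell)$. We can thus fix a bifurcation radius $\ell_*$ and numbers $0<m_1<m_2$ such that the fraction is less than $\eta$ for $m_1$ and greater than $\eta$ for $m_2$.

*Step 2: $v_s\to0$ in $X_R^2$ for every $R$.* The map $F$ commutes with rotations. It is also analytic. Indeed, pull the Dirichlet problem back to a fixed annulus by a radial map that is affine in $(v,\ell)$. The coefficients are then analytic in $(v,\ell)$, and so is the inverse of the resulting isomorphism of Hölder spaces.

The operator $\mathcal L=D_vF(0,\ell_*)$ is a nonzero multiple of the Dirichlet-to-Neumann operator of the annulus, plus multiplication by a locally constant function [14, Proposition 3.1]. So it is Fredholm of index zero, and it is symmetric in $L^2$ of the boundary. Let $\Pi$ be the orthogonal projection onto its kernel. Then $\mathcal L+\Pi$ is invertible, and $F(v,\ell)=0$ is equivalent to
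$$v=\Pi v+\mathcal N(v,\ell),\qquad\mathcal N(v,\ell)=(\mathcal L+\Pi)^{-1}\big(\mathcal Lv-F(v,\ell)\big).$$

We have $\mathcal N(0,\ell)=0$ and $D_v\mathcal N(0,\ell_*)=0$. By (5), for $\ell$ near $\ell_*$ the map $\mathcal N(\cdot,\ell)$ is $\frac12$-Lipschitz on a ball of fixed radius, both in $X^2$ and in $X_R^2$. The kernel of $\mathcal L$ is finite-dimensional and rotation-invariant, so $\|\Pi v_s\|_R\to0$. For small $s$, the contraction $z\mapsto\Pi v_s+\mathcal N(z,\ell_s)$ thus has a fixed point with $\|z\|_R\le2\|\Pi v_s\|_R$. Uniqueness in $X^2$ gives $z=v_s$.

*Step 3: the collars.* Choose $L$ so large that the closures of the radial collars for $m_2$ lie in $\{\ell_*e^{-L}<|x|<e^L\}$. By Step 2, for small $s$ Lemma 5.1 applies to both boundary components of $U(v_s,\ell_s)$. The continuations converge to $W_{\ell_*}$ in $C^2$ in the coordinates $(\tau,\omega)$.

For small $s$, the derivatives $\partial_\tau w$ and $\partial_\tau|\nabla w|$ therefore have the same strict signs on the two added layers as in the radial case. Hence, for $m\in[m_1,m_2]$, the collars defined by (7) end at analytic radial graphs, and $|\nabla w|>c(\ell_s)$ in them. In the ring, $|\nabla w|\le c(\ell_s)$ by (2) and the maximum principle.

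For small $s\ne0$, the volume fraction of the collars is still below $\eta$ at $m_1$ and above $\eta$ at $m_2$. Choose $m$ for which it equals $\eta$. Let $\Omega$ consist of the closed ring and the two open collars, and apply Remark 2.2. The boundary of $\Omega$ has two components. If $\Omega$ were an annulus, then by (3) the region $U(v_s,\ell_s)$ occupied by material 2 would be an annulus too, which it is not. ∎

In the next theorem the outer boundary is prescribed. Its hypothesis holds for all convex domains and all $C^{1,1}$ domains.

**Theorem 6.2.** *Let $D\subset\mathbb R^d$ be a domain satisfying a uniform exterior ball condition, and let $\varepsilon_0>0$. There is $q_0>0$ with the following property. For every $q_1\in(0,q_0)$ there is a convex body $K'\subset D$, with analytic boundary and diameter less than $\varepsilon_0$, such that problem (T) on $D\setminus K'$ has a unique solution, and this solution is bang-bang.*

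*Proof.* Let $w_0\in H^1_0(D)$ solve $-\Delta w_0=1$. Barriers give $0<w_0\le C\operatorname{dist}(\cdot,\partial D)$. Put $\bar w=\max w_0$ and $Q=\{w_0\ge\bar w/2\}$. Write the Green function of $D$ as $G(x,y)=E(x-y)+G_0(x,y)$, where $E$ is the fundamental solution of $-\Delta$. The function $G_0$ is analytic on $D\times D$. Take $R$ from Lemma 5.1 with $L=1$.

Let $X^\perp$ and $X_R^\perp$ be the subspaces orthogonal to affine functions. For small $h\in X_R^\perp$ and $\xi\in\mathbb R^d$ put
$$\phi(\omega)=(1+d\,h(\omega))^{1/d}\,\omega,\qquad g(\omega)=\sqrt{1+\xi\cdot\omega}.$$
The compact set $B_h$ enclosed by $\phi(\mathbb S)$ has the volume of the unit ball. For $p\in Q$, small $\rho>0$ and $c>0$, define
$$K=p+\rho B_h,\qquad\nu=\mathbf 1_K\,dx+c\,g\,dS|_{\partial K},\qquad w=w_0-\int G(\cdot,y)\,d\nu(y).$$
Then $w\in H_0^1(D)$, $-\Delta w=1$ in $D\setminus K$, and $w$ is harmonic inside $K$. If $w$ equals a constant $t$ on $\partial K$, then $w\equiv t$ in $K$. The jump relation then gives, for the derivative from outside along the outer normal of $K$,
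$$\partial_nw=c\,g\quad\text{on }\partial K.\tag{8}$$
We shall first achieve $w=t$ on $\partial K$, and then choose $p$ so that $\xi=0$.

*Step 1: making $w$ constant on $\partial K$.* Write $\rho^{d-2}G(p+\rho x,p+\rho y)=E_{p,\rho}(x,y)+\Lambda$, where
$$E_{p,\rho}(x,y)=E(x-y)+\rho^{d-2}\big(G_0(p+\rho x,p+\rho y)-G_0(p,p)\big).$$
Here $\Lambda=\rho^{d-2}G_0(p,p)$ for $d\ge3$, and $\Lambda=G_0(p,p)+\frac1{2\pi}\log\frac1\rho$ for $d=2$. With $\varepsilon=1/c$ we get
$$w(p+\rho\phi)=w_0(p)-c\rho\,(\mathcal F+\Lambda m),\qquad m=\int_{\partial B_h}g\,dS+\varepsilon\rho|B_h|,\tag{9}$$
where
$$\mathcal F=\int_{\partial B_h}E_{p,\rho}(\phi,y)\,g\,dS_y+\varepsilon\rho\int_{B_h}E_{p,\rho}(\phi,y)\,dy-\varepsilon\,\frac{w_0(p+\rho\phi)-w_0(p)}\rho .$$

We claim that $\mathcal F$ is an analytic $X_R$-valued function of $(h,\xi,p,\rho,\varepsilon)$, for $p$ near $Q$ and the other variables near $0$. By [16], the single layer potential on $\phi(\mathbb S)$, pulled back to $\mathbb S$, is an analytic $C^{2,\alpha}$-valued function of the embedding $\phi\in C^{2,\alpha}$ and of the density in $C^{1,\alpha}$. The volume potential reduces to single layers, since
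$$\int_{B_h}E(x-y)\,dy=\frac12\int_{\partial B_h}E(x-y)\,(y-x)\cdot n\,dS_y,$$
with the additional constant $|B_h|/4\pi$ when $d=2$. Both potentials commute with rotations as functions of $h$ and the density, so they are analytic in $X_R$ by (5). The terms containing $G_0$ and $w_0$ are power series in $\rho\phi$. Their scalar coefficients are analytic in the variables and geometrically bounded, so for small $\rho$ they converge in the algebra $X_R$. This proves the claim.

Let $\rho=\varepsilon=0$. At $(h,\xi)=(0,0)$, the function $\mathcal F$ is the constant $\kappa_0=1/(d-2)$, or $\kappa_0=0$ if $d=2$. The unperturbed potential is constant in the unit ball. Hence the derivative of $\mathcal F$ in $h$ is the inner boundary value of
$$\int_{\mathbb S}\big((d-1)E(x-y)+\partial_{n_y}E(x-y)\big)h(y)\,dS_y .$$
For $x,y\in\mathbb S$ we have $\partial_{n_y}E=-\frac{d-2}2E$ if $d\geq3$, and $\partial_{n_y}E$ is constant if $d=2$. If $S_0$ denotes the single layer operator of $\mathbb S$, the derivative in $(h,\xi)$ is therefore
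$$(h,\xi)\mapsto\tfrac12(dS_0-1)h+\tfrac12S_0(\xi\cdot\omega).$$
The operator $S_0$ is compact on $X$ and multiplies spherical harmonics of degree $k\ge1$ by $1/(2k+d-2)$. So $dS_0-1$ is invertible on $X^\perp$, and by (5) also on $X_R^\perp$. The derivative is thus an isomorphism onto the functions in $X_R$ with zero mean.

The implicit function theorem now gives analytic functions $h,\xi,\kappa$ of $(p,\rho,\varepsilon)$ such that $\mathcal F$ equals the constant $\kappa$. They are defined for $p$ near $Q$ and small $\rho,\varepsilon$, and they reduce to $0,0,\kappa_0$ at $\rho=\varepsilon=0$.

*Step 2: prescribing the constant.* Let $|t|\le\bar w/4$. By (9), $w=t$ on $\partial K$ precisely when
$$c\rho\,(\kappa+\Lambda m)=w_0(p)-t.\tag{10}$$
Put $\beta_\rho=1/(d-2)$ for $d\ge3$ and $\beta_\rho=\log(1/\rho)$ for $d=2$, and substitute $c=z/(\rho\beta_\rho)$. As $\rho\to0$, the left side of (10) converges to $z$ in $C^1$ for $(p,z)\in Q\times[\bar w/8,2\bar w]$. For small $\rho$, equation (10) therefore has a unique solution $z=w_0(p)-t+o(1)$ in this interval. It is analytic in $(p,t)$, with bounded gradient.

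From now on $h,\xi,c$ are regarded as functions of $(p,t)$. As $\rho\to0$, uniformly in $(p,t)$, we have $h\to0$ and $\nabla_ph\to0$ in $X_R$, $\xi\to0$, and $c\to\infty$.

*Step 3: the choice of $p$.* For fixed $t$ consider
$$\mathcal E(p)=\int_D|\nabla(w-w_0)|^2=\int(w_0-t)\,d\nu=\frac{\rho^{d-2}|\mathbb S|}{\beta_\rho}\Big((w_0(p)-t)^2+o(1)\Big).$$
The last equality uses $\nu(K)=c\rho^{d-1}m$. For small $\rho$, the maximum of $\mathcal E$ over $Q$ is attained at a point $p_t$ with $w_0(p_t)\ge3\bar w/4$. This point is interior to $Q$.

Up to an additive constant, $\mathcal E$ is the minimum of $\int_D(|\nabla v|^2-2v)$ over $v\in H^1_0(D)$ with $v=t$ on $K$. When $p_j$ varies, $\partial K$ moves with velocity $V_j=e_j+\rho\,\partial_{p_j}\phi$, and $|K|$ does not change. Hadamard's formula and (8) give
$$\partial_{p_j}\mathcal E=\int_{\partial K}(\partial_nw)^2\,V_j\cdot n\,dS=c^2\int_{\partial K}(\xi\cdot\omega)\,V_j\cdot n\,dS .$$
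The matrix $\rho^{1-d}\int_{\partial K}\omega_i\,V_j\cdot n\,dS$ tends to $|\mathbb S|\delta_{ij}/d$. Thus $\xi(p_t,t)=0$ for small $\rho$.

*Step 4: the flux inequalities.* Suppose that $\xi(p,t)=0$ and $t\ge0$. Then $0\le w\le w_0\le C\operatorname{dist}(\cdot,\partial D)$. Interior gradient estimates [10, Theorem 3.9] bound $|\nabla w|$ near $\partial D$ independently of $\rho$. On $\partial K$ we have $|\nabla w|=c\to\infty$. By (2) and the maximum principle, for small $\rho$,
$$|\nabla w|\le c\quad\text{in }D\setminus K.\tag{11}$$
Moreover, $\partial K$ has positive principal curvatures. If $\mathcal H$ is their sum, the equation gives
$$\partial_n|\nabla w|=-1-c\,\mathcal H<0\quad\text{on }\partial K.\tag{12}$$
Fix $\rho$ so small that all the above holds, that $\operatorname{diam}K<\varepsilon_0$, and that Lemma 5.1 applies to $\partial K-p$ for all $(p,t)$.

*Step 5: the hole.* As $t\downarrow0$, the points $(p_t,t)$ accumulate at some $(p_*,0)$ with $p_*$ interior to $Q$. The set $\{\xi=0,\ t>0\}$ is semianalytic near this point. By the curve selection lemma, there is a continuous curve $(p(s),t(s))$, $0\le s\le1$, which starts at $(p_*,0)$ and lies in this set for $s>0$.

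Along the curve, replace $w$ inside $K$ by the continuation of $w|_{D\setminus K}$ given by Lemma 5.1. By (8), (12) and continuous dependence, there is a layer $-\tau_0\le\tau\le0$, with $\tau_0$ independent of $s$, on which $\partial_\tau w$ is uniformly positive and $\partial_\tau|\nabla w|<0$. For small $s$, the level set $\{w=(1-\gamma)t(s)\}$ in this layer is an analytic radial graph that is $C^2$-close to $\partial K$. It bounds a convex body $K'\subseteq K$, and $|\nabla w|\ge c$ in $K\setminus K'$. Define
$$u=\frac w{a_2}\ \text{ in }D\setminus K,\qquad u=\frac{w-(1-\gamma)t(s)}{a_1}\ \text{ in }K\setminus K' .$$
Then $u\in H^1_0(D\setminus K')$. By (11) and Remark 2.2, the unique solution of (T) with $q_1=|K\setminus K'|$ places material 1 in $K\setminus K'$. This volume is continuous in $s$, vanishes at $s=0$, and is positive for $s>0$. It therefore takes every sufficiently small positive value. ∎

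**Remark 6.3.** The amount $q_1$ cannot be kept fixed as the hole shrinks, unless $D$ itself has a classical optimal design. Indeed, let compact holes $K_j'$ shrink to a point, and suppose that each $D\setminus K_j'$ has a classical optimal design with the same $q_1<|D|$. Let $\sigma_j$ be its flux, extended by zero, and let $\theta^*$ solve (T) on $D$. Adding material 1 increases $H$, and filling the hole with material 2 increases the energy. Hence
$$H(\theta^*,\sigma_j)\le\max I_{D\setminus K_j'}\le I(\theta^*).$$
Since points have zero capacity, a weak limit $\sigma$ of the $\sigma_j$ satisfies $-\operatorname{div}\sigma=1$ in $D$. By lower semicontinuity it is the optimal flux of $D$. By Lemma 3.1 it is curl-free away from one point, so (2) and Lemma 2.1 give a classical optimal design on $D$.

## 7. Examples

### 7.1. The Square and the Eccentric Annulus

By Theorem 4.1, a square has no classical optimal design, for any $N\ge2$ and any amounts. By Theorem 6.2, with two materials and a small amount of the weaker one, it has such a design once a suitable small convex hole is removed. The weaker conductor then coats the hole. If any positive amount of a third material is added, Theorem 4.1 shows that no shape of the hole leaving a regular domain admits a classical solution.

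Likewise, with three or more materials the region between two nested spheres has a classical optimal design only if the spheres are exactly concentric. Otherwise every solution of (T) mixes the materials on a set of positive measure.

### 7.2. A Non-Radial Classical Design in Closed Form

Identify $\mathbb R^2$ with $\mathbb C$ and let
$$f(\zeta)=\zeta+\tfrac23\varepsilon\zeta^3+\tfrac15\varepsilon^2\zeta^5,\qquad f'(\zeta)=(1+\varepsilon\zeta^2)^2 .$$
For small $\varepsilon>0$ this map is injective on $|\zeta|\le4$. Write $\zeta=e^{\tau+i\vartheta}$ and $s=\varepsilon e^{2\tau}$. The solution of $-\Delta w=1$ with $w=\frac12$ and $\partial_nw=\frac32$ on $\Gamma=f(\{|\zeta|=1\})$ is
$$w\circ f=W_0(\tau)+W_1(\tau)\cos2\vartheta+W_2(\tau)\cos4\vartheta .$$
The coefficients are the elementary functions determined by
$$\begin{aligned}W_0''&=-e^{2\tau}(1+4s^2+s^4),&W_0(0)&=\tfrac12,&W_0'(0)&=\tfrac32(1+\varepsilon^2),\\ W_1''-4W_1&=-4e^{2\tau}(s+s^3),&W_1(0)&=0,&W_1'(0)&=3\varepsilon,\\ W_2''-16W_2&=-2e^{2\tau}s^2,&W_2(0)&=0,&W_2'(0)&=0.\end{aligned}$$
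Put $u=w/a_2$ outside $\Gamma$ and $u=\big(w-\frac{1-\gamma}2\big)/a_1$ inside $\Gamma$, where $\gamma=a_1/a_2$. Let $\Omega$ be the part of $f(\{\frac12<|\zeta|<4\})$ on which $u>0$.

For $\varepsilon=0$ we have $w=\frac12+2\log r-\frac14(r^2-1)$, which is negative at $r=\frac12$ and at $r=4$. Its derivative $2/r-r/2$ is strictly decreasing, with values $\frac32$ at $r=1$ and $-\frac32$ at $r=4$. So $u$ has exactly two zeros in $(\frac12,4)$, both simple. On $\overline\Omega$, the function $|\nabla w|-\frac32$ vanishes only on $\Gamma$, where it passes transversally from positive to negative values.

These properties persist for small $\varepsilon$, because $|\nabla w|=\frac32$ on $\Gamma$ by construction. By Remark 2.2, the unique optimal arrangement for the corresponding amounts has material 1 inside $\Gamma$ and material 2 outside. The curve $\Gamma$ is not a circle, so $\Omega$ is not an annulus. This gives a numerical benchmark with a non-circular interface, complementing the radial ones in [12, 15].
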